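# Conformal Validity Forces Density in Growing Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction (CP) equips a graph neural network with prediction sets of guaranteed coverage. On a growing graph with exchangeable nodes, recomputing the calibration scores preserves this guarantee at every prediction time. However, such graphs are dense or empty. We show that the guarantee itself causes this restriction. With no assumption on the law of the graph, if the worst-case coverage gaps $\varepsilon_t$ at a single level satisfy $\sum_t\varepsilon_t/t<\infty$, then the graph on $t$ nodes agrees with a node-exchangeable graph up to $o(t)$ nodes. We further determine how well the guarantee can hold on sparse graphs whose edges do not all meet a few hubs. The smallest possible gap has order $1/\log\Delta$ under maximum degree $\Delta$, and order $1/\log t$ with $t^\gamma$ edges, $1<\gamma<2$. For the underlying total variation distance we find the exact constants.

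## 1 Introduction

Graph neural networks (GNNs) are often deployed on graphs that keep growing after training. Conformal prediction (CP) turns their outputs into sets that contain the true label with a chosen probability (Vovk et al., 2005). Growth complicates this, since each new node changes the scores of the existing ones through message passing.

Zargarbashi & Bojchevski (2024) address the problem with *NodeEx CP*, which recomputes the calibration scores on the current graph. If the nodes are exchangeable, it is valid for every permutation-equivariant score, whether a node is evaluated on arrival or later. They also point out that node-exchangeable sequences are dense or empty, and they turn to edge-exchangeability for that reason.

Exchangeability is only a sufficient condition, and a strong one. It constrains the joint law of all nodes, while coverage concerns the rank of one score. We therefore ask: *is there any sparse growth process, exchangeable or not, on which NodeEx CP keeps its guarantee, and if not, how close can one get?*

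Earlier results leave this open. The Aldous–Hoover theorem assumes exact exchangeability. The bounds of Barber et al. (2023) show that near-exchangeability gives near-validity, and we need the opposite implication (see §B).

We study arbitrary sequences in which nodes arrive one at a time. We show that (i) gaps with $\sum_t\varepsilon_t/t<\infty$ force the graph to be close to a node-exchangeable one, (ii) under maximum degree $\Delta$ the best possible gap is governed by the harmonic number $H_\Delta$, and (iii) with $t^\gamma$ edges the gap can vanish, at the optimal rate $1/\log t$. The obstruction in (ii) persists for local scores and for weighted CP.

## 2 Background: NodeEx CP on Growing Graphs

A *sequence* is a random simple graph on $\{1,2,\dots\}$ with node features and labels. Node $t$ arrives at time $t$, and $G_t$ is the subgraph induced on $\{1,\dots,t\}$. The first $n\ge1$ nodes form the calibration set, and $N=n+1$.

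A *score* $s(v,y\mid G_t)$ is any permutation-equivariant function. It may use i.i.d. uniform noise $\xi_v\in[0,1]$ attached to the nodes. We write $S_v$ for the score of the true label and assume there are no ties.

Fix a level $\alpha=k/N$ with $1\le k\le n$, and put $\bar\alpha=\min(\alpha,1-\alpha)$. At time $t$, NodeEx CP returns the labels whose score is at least the $k$-th smallest of $S_1,\dots,S_n$. Hence a test node $v$ is *missed* exactly when $S_v$ has rank at most $k$ among $S_1,\dots,S_n,S_v$. On a node-exchangeable sequence this rank is uniform, so every test node is missed with probability $\alpha$ at every time (Zargarbashi & Bojchevski, 2024).

**Sparsity.** Node-exchangeable sequences are mixtures of graphon samples (Aldous, 1981; Hoover, 1979). Their expected edge count $\mathbb E\,e(G_t)$ is a constant times $\binom t2$.

For approximate statements, the notion of "empty" must tolerate a few hubs. For example, a growing star with center $n+1$ and i.i.d. attributes has only one atypical node, so CP is almost exact on it. We therefore use the vertex cover number $\tau(G)$, the least number of nodes whose removal leaves no edges, and set
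$$\rho=\liminf_{t\to\infty}\ \mathbb E\,\tau(G_t)/t .$$
Since $\tau$ is within a factor of two of the largest matching, $\rho>0$ means that a positive fraction of the nodes can be paired along edges.

## 3 Coverage Gap and Age Gap

From now on we assume nothing about the law of the sequence. We consider two evaluation protocols. Prediction on arrival evaluates node $t$ at time $t$. Prediction all at once has the expected coverage of a uniformly random test node $U\in\{n+1,\dots,t\}$. For $t>n$, the *coverage gap* is
$$\varepsilon_t(k)=\sup_{\text{scores}}\ \max_{v\in\{t,U\}}\big|\Pr[v\text{ is missed at time }t]-\alpha\big|,\qquad \varepsilon_t=\max_k\varepsilon_t(k).$$

We compare it with a quantity that depends only on the graph structure. The *age gap* is
$$\eta_t=\sup_\psi\ \mathbb E\Big[\frac1t\sum_{v\le t}\psi(v)-\psi(t)\Big].$$
Here $\psi(v)=\psi(v\mid G_t)\in[0,1]$ ranges over equivariant functions of the structure. Thus $\eta_t$ is the total variation distance between the unlabeled graph rooted at its newest node and the same graph rooted at a uniform node.

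**Lemma 1.** *For every sequence, every $t>n$ and every level,*
$$\eta_t\le4\,\varepsilon_t\qquad\text{and}\qquad \eta_t\le 4\,\bar\alpha^{-3}\,\varepsilon_t(k).$$

All proofs are in §A. The constants do not depend on $n$, and the calibration and test nodes may be arbitrarily dependent. Every lower bound on $\eta_t$ below is therefore a lower bound on the coverage gap at each single level.

## 4 Conformal Prediction for Arbitrary Graph Sequences

### 4.1 Sequences with Summable Gaps

For two graphs on $m$ nodes, let $d(G,G')$ be the least number of nodes that must be deleted from each to leave isomorphic graphs. This is a metric on isomorphism classes. Attributes are ignored.

**Theorem 1.** *Every sequence satisfies, for all $m<T$,*
$$\frac{\mathbb E\,\tau(G_m)}m\ \le\ \sum_{t=m+1}^T\frac{\eta_t}{t-1}+\frac{m\,\mathbb E\,e(G_T)}{T^2}.\tag{1}$$
*If $\sum_t\eta_t/t<\infty$, there is a node-exchangeable sequence $(G^*_m)$ such that, for each $m$, some coupling gives*
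$$\mathbb E\,d(G_m,G_m^*)\ \le\ m\sum_{t>m}\frac{\eta_t}{t-1}=o(m).\tag{2}$$
*In that case either $\mathbb E\,e(G_t)=\Theta(t^2)$ or $\mathbb E\,\tau(G_t)=o(t)$.*

In particular, suppose NodeEx CP is exact at one level. Then for each $m\ge n$, the unlabeled graph $G_m$ has exactly the law of a mixture of graphon samples. The dichotomy still holds with gaps as large as $(\log t)^{-1.01}$. The star attains equality in (2) for $m>n$, since it has $\eta_t=1/t$ and lies at distance 1 from the empty graph.

The idea is to run time backwards. Deleting the newest node is within $\eta_t$ of deleting a uniform node. A discrepancy at time $t$ affects a random sample of $m$ nodes with probability about $m/t$, and then changes only one of them.

### 4.2 Bounded-degree Sequences

Let $H_\Delta=1+\frac12+\dots+\frac1\Delta$.

**Theorem 2.** *Every sequence with degrees at most $\Delta$ has*
$$\limsup_t\eta_t\ \ge\ \rho/H_\Delta .$$
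*For every $\Delta\ge1$ and $0<\rho<H_\Delta/(1+H_\Delta)$, some such sequence attains equality and also has $\limsup_t\varepsilon_t\le\rho/H_\Delta$.*

For these $\rho$, the best possible coverage gap lies between $\rho/(4H_\Delta)$ and $\rho/H_\Delta$, whatever the calibration size. For instance, with $\rho=1/2$, keeping $\varepsilon_t$ below 1% requires degrees above $10^5$.

The obvious test function is the degree, since a new node has on average half the mean degree. At a fixed mean degree this detects a gap of only order $1/\Delta$. Our test function instead asks whether a node increases the vertex cover number of a random subgraph, and integrates over all sampling rates. That integral produces $H_\Delta$.

A bound on the mean degree is enough for a similar conclusion. Suppose $2\mathbb E\,e(G_t)/t\le\bar d$ and $\rho>0$. Taking $T=\lceil m\bar d/\rho\rceil$ in (1) gives $\limsup_t\eta_t\ge\rho/(2\log(\bar d/\rho))$.

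### 4.3 Densifying Sequences

Many observed networks have about $t^\gamma$ edges with $1<\gamma<2$ (Leskovec et al., 2007). In this range NodeEx CP can be asymptotically valid for all scores at once, but only at a logarithmic rate.

**Theorem 3.** *Let $1<\gamma<2$ and $L=\log\frac1{2-\gamma}$. Every sequence with $\mathbb E\,e(G_t)\le t^{\gamma+o(1)}$ has*
$$\limsup_t\ \eta_t\log t\ \ge\ \rho/L .$$
*Some such sequence with $\rho=1$ attains equality and has $\varepsilon_t=O(1/\log t)$.*

Hence the dichotomy of Theorem 1 holds for gaps $(\log t)^{-1-\delta}$ with any $\delta>0$, and fails for gaps of order $(\log t)^{-1}$.

### 4.4 Local Scores and Weighted CP

A GNN sees only a bounded neighborhood. In Theorem 2, this restriction costs at most a factor of about two.

**Proposition 1.** *For every $\Delta$ and $\delta>0$ there is a radius $R$ with the following property. If $\psi(v)$ may depend only on the $R$-hop neighborhood of $v$, every sequence with degrees at most $\Delta$ still has $\limsup_t\eta_t\ge\rho/(2H_\Delta)-\delta$.*

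The scores built from $\psi$ in Lemma 1 have the same radius.

Reweighting does not remove the obstruction either. Let $w_1,\dots,w_n\in[0,1]$ be any functions of the sequence, such as the inverse degrees in the EdgeEx CP of Zargarbashi & Bojchevski (2024). Weighted CP uses the smallest threshold $q$ with $\sum_iw_i\mathbf 1[S_i\le q]\ge\alpha(1+\sum_iw_i)$.

**Proposition 2.** *Suppose $\sum_iw_i\ge W\ge4/\bar\alpha$ almost surely. For each $t>n$ there is a score for which weighted CP satisfies*
$$\Pr[t\text{ is missed}]-\Pr[U\text{ is missed}]\ \ge\ \frac{\bar\alpha}2\Big(\eta_t-\frac nt-2e^{-\bar\alpha^2W/8}\Big).$$

## 5 Clique Sequences

Both optimal sequences are disjoint unions of cliques. The newest node looks uniform if cliques grow at rates proportional to their sizes, as in the model of Simon (1955). Sparsity forces two departures from this rule: new cliques must start, and large ones must slow down. Spreading the nodes over many scales of clique size makes both departures rare.

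**Construction.** We use a continuous clock $x>0$ and functions $M_1(x)\ge M_2(x)\ge\dots$ with finite sum. Each is either identically zero or increases smoothly from $0$ to $\infty$. We require $\mu_j:=M_j-M_{j+1}>0$ whenever $M_j>0$.

- Each point $y$ of a unit-rate Poisson process on $(0,\infty)$ is a clique, of size $\#\{j:y\le M_j(x)\}$ at clock $x$.
- Each calibration node has its own additional clique. The sizes of these cliques are independent copies of a process $K(x)$, which has a bounded initial value and grows by unit jumps at absolutely continuous times.
- Each clique gets an i.i.d. class label, and features are i.i.d. given the label.

Nodes are numbered in order of appearance, with the calibration nodes first. Let $X_t$ be the clock at which node $t$ arrives.

Put $p_j(x)=\Pr[K(x)=j]$ and $g_j(x)=\frac{d}{dx}\Pr[K(x)\ge j]$. For a constant $L>0$, define
$$a_j=\frac{xM_j'}{\mu_j},\qquad b_j=\frac{Lx\,p_j}{\mu_j},\qquad c_j=\frac{Lx^2g_j}{\mu_j}.$$
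Given clique sizes $h_1,\dots,h_r$, let $P_a,P_b,P_u$ be the laws that choose clique $i$ with probability proportional to $a_{h_i},b_{h_i},h_i$ respectively, and then a uniform member. So $P_u$ is the uniform law on nodes.

**Lemma 2.** *Condition on $X_t=x>0$ and on the clique sizes of $G_t$. Suppose $a_j,b_j\le Cj$ and $c_j\le Cj^2$ for all sizes present, and that $\sum_ia_{h_i}$ and $\sum_ib_{h_i}$ are at least $t/C$. Then, with $\zeta=O_{n,C}(\max_ih_i/t)$, the conditional age gap is at most*
$$\mathrm{TV}(P_a,P_u)+\zeta,$$
*and the conditional coverage gap at every level is at most*
$$\mathrm{TV}(P_a,P_u)+\mathrm{TV}(P_b,P_u)+\zeta .$$

**Limitations.** There are three main limitations.

1. The gaps are worst cases over scores, and a particular trained model may do better.
2. The exact constants concern $\eta_t$. The coverage gap is determined up to constant factors, and for the two protocols of §3.
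3. Nodes arrive one at a time with all their edges to earlier nodes. Batch arrivals and edge-inductive sequences are not covered.

A fixed sparse benchmark revealed in random order does not contradict our results, because its expected edge count grows quadratically until the sequence ends.

## 6 Conclusion

The density of node-exchangeable graphs is a consequence of the guarantee that NodeEx CP provides, so no weaker assumption can avoid it. Unless a few hubs meet all edges, a sparse sequence has a coverage gap for some score, on arrival or on average. The smallest such gap has order $1/\log\Delta$ for bounded degrees and $1/\log t$ under polynomial densification.

## A Proofs

### Proof of Lemma 1

Since $\psi=\int_0^1\mathbf 1[\psi>u]\,du$, it suffices to treat the indicator of an equivariant node set $A$. For $v\in\{t,U\}$ put
$$D_v=\Pr[v\in A]-\frac1n\sum_{i\le n}\Pr[i\in A].$$
The expectation defining $\eta_t$ equals $(1-n/t)D_U-D_t$. It is therefore enough to show $|D_v|\le2\varepsilon_t$ and $|D_v|\le\sqrt3\,\bar\alpha^{-3}\varepsilon_t(k)$. We use the scores
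$$S_u=\xi_u+\delta\,\mathbf 1[u\notin A],\qquad\delta\in[0,1].$$

**All levels.** Take $\delta=1$. Given the graph and $v$, the event $S_v<S_i$ has probability $\frac12+\frac12(\mathbf 1_A(v)-\mathbf 1_A(i))$. The number of levels at which $v$ is missed equals the number of $i\le n$ with $S_v<S_i$. So the miss probabilities at the $n$ levels sum to $n/2+nD_v/2$. The nominal levels sum to $n/2$, hence $|D_v|\le2\varepsilon_t$.

**One level.** Call a node *flagged* if its score is outside $[\delta,1]$. Flags are independent with probability $\delta$, and independent of the graph. Flagged members of $A$ are i.i.d. below this interval, flagged non-members are i.i.d. above it, and all other nodes are i.i.d. inside it. Given the flags, the law of the ranking thus does not depend on $\delta$.

Let $\kappa=\min(k,N-k)$. Condition on the graph, on $v$, and on exactly $i\le\kappa$ of the nodes $1,\dots,n,v$ being flagged. Let $B$ be the number of calibration nodes in $A$.

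- With probability $i/N$, node $v$ is flagged. It is then missed exactly when $v\in A$.
- Otherwise, let $Y$ be the number of flagged calibration nodes in $A$, which has mean $iB/n$. The rank of $v$ is uniform on $\{Y+1,\dots,Y+N-i\}$. Since $0\le k-Y\le N-i$, it is missed with probability $(k-Y)/(N-i)$.

The total is $\alpha+\frac iN(\mathbf 1_A(v)-B/n)$, with mean $\alpha+iD_v/N$. Now average over $i\sim\mathrm{Bin}(N,\delta)$. The function $Q(\delta)=\Pr[v\text{ is missed}]-\alpha$ satisfies
$$Q(\delta)-D_v\delta\ \in\ \mathrm{span}\{\delta^{\kappa+1},\dots,\delta^N\}.$$

Müntz's formula (Borwein & Erdélyi, 1995, §4.2) states that the $L^2[0,1]$ distance from $\delta^\lambda$ to the span of distinct powers $\delta^{\lambda_i}$ is
$$(2\lambda+1)^{-1/2}\prod_i\frac{|\lambda-\lambda_i|}{\lambda+\lambda_i+1}.$$
Since $|Q|\le\varepsilon_t(k)$ on $[0,1]$,
$$\varepsilon_t(k)\ge\frac{|D_v|}{\sqrt3}\prod_{i=\kappa+1}^N\frac{i-1}{i+2}=\frac{|D_v|}{\sqrt3}\cdot\frac{\kappa(\kappa+1)(\kappa+2)}{N(N+1)(N+2)}\ge\frac{|D_v|\,\bar\alpha^3}{\sqrt3}.\qquad\blacksquare$$

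### Proof of Theorem 1

Let $\nu_{m,t}$ be the law of the unlabeled subgraph of $G_t$ induced by a uniform set of $m$ nodes. Let $f$ be 1-Lipschitz for $d$, and let $F(G)$ be the average of $f$ over the $m$-node induced subgraphs of $G$.

For $t>m$ put $\psi(v)=F(G_t-v)$. The average of $\psi$ is $F(G_t)$, and $\psi(t)=F(G_{t-1})$. Replacing $v$ by $u$ is a bijection from the $m$-sets avoiding $u$ to those avoiding $v$. It alters a fraction $m/(t-1)$ of the sets, each by distance at most 1. So the values of $\psi$ lie in an interval of length $m/(t-1)$. Subtracting $\min\psi$ and rescaling gives
$$\mathbb EF(G_t)-\mathbb EF(G_{t-1})\le\frac{m\,\eta_t}{t-1}.$$
By Kantorovich–Rubinstein duality, the Wasserstein distance for $d$ satisfies
$$W_1(\nu_{m,t},\nu_{m,t-1})\le\frac{m\,\eta_t}{t-1}.\tag{3}$$

Sum (3) over $m<t\le T$, and note that $\nu_{m,m}$ is the law of $G_m$. The function $\tau$ is 1-Lipschitz and at most the edge count. Under $\nu_{m,T}$ the mean edge count is at most $(m/T)^2\,\mathbb E\,e(G_T)$. This proves (1).

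If $\sum_t\eta_t/t<\infty$, then by (3) the laws $\nu_{m,t}$ converge to some $\nu_m$, which is within the bound (2) of $\nu_{m,m}$. Deleting a uniform node maps $\nu_{m+1,t}$ to $\nu_{m,t}$, and hence $\nu_{m+1}$ to $\nu_m$. Numbering the nodes at random gives consistent exchangeable laws, and Kolmogorov's theorem yields $(G^*_m)$.

The case $m=2$ shows that $\mathbb E\,e(G_t)/\binom t2$ converges to the edge probability of $G^*$. If this is positive, then $\mathbb E\,e(G_t)=\Theta(t^2)$. Otherwise $G^*$ is empty and $d(G_m,G_m^*)=\tau(G_m)$. $\blacksquare$

### Proof of Lemma 2

List the cliques by size, breaking ties at random, and order each clique at random. This identifies $G_t$ with a fixed graph determined by the sizes. Let $i_0$ index the clique of the newest node, and $i_1,\dots,i_n$ those of the calibration nodes.

At clock $x$, the numbers of Poisson cliques of each size $j$ are independent Poisson variables with means $\mu_j$. Such cliques reach size $j$ at rate $M_j'$. By Mecke's formula (Last & Penrose, 2017), conditioning a Poisson process on having a point at a given place leaves the law of its other points unchanged.

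Consider the event that a Poisson clique reaches size $j_0$ at clock $x$, the calibration cliques have sizes $j_1,\dots,j_n$, and $r_j'$ other cliques have size $j$, for each $j$. Its density in $x$ is
$$M'_{j_0}\prod_{l=1}^np_{j_l}\prod_j\frac{e^{-\mu_j}\mu_j^{r_j'}}{r_j'!}.$$
When the sizes sum to $t$, this event is the arrival of node $t$.

Let $r_j$ be the total number of cliques of size $j$. There are $\prod_jr_j!/r_j'!$ compatible index tuples, all equally likely. Divide by this number and drop factors that depend only on $x$ and the list of sizes. A tuple of distinct indices then has conditional weight
$$a_{h_{i_0}}\prod_{l=1}^nb_{h_{i_l}}.\tag{4}$$
The only other possibility is that the newest node joins calibration clique $l$. The same calculation, with the same normalization, gives it weight $c_{h_{i_l}}\prod_{l'\ne l}b_{h_{i_{l'}}}$.

The sum of (4) over all tuples is at least $(t/C)^{n+1}$. Tuples with a repeated index have total weight $O(t^{n-1}\sum_ih_i^2)=O(t^n\max_ih_i)$, both under (4) and under the true weights. So the newest node and the calibration nodes are jointly within $\zeta$ of $P_a\otimes P_b^{\otimes n}$ in total variation. This gives the bound on the age gap. Likewise, $U$ and the calibration nodes are within $\zeta+n/t$ of $P_u\otimes P_b^{\otimes n}$, and we absorb $n/t$ into $\zeta$.

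By equivariance, the scores on the fixed graph are independent of these positions. For $N$ i.i.d. nodes from $P_b$, with ties broken at random, the rank of the first is uniform. Replacing $P_a$ or $P_u$ by $P_b$ gives the bound on the coverage gap. $\blacksquare$

### Proof of Theorem 2

**Lower bound.** Let $f$ be any graph parameter that vanishes on edgeless graphs and satisfies
$$0\le f(G)-f(G-v)\le\mathbf 1[v\text{ is not isolated}].\tag{5}$$
The parameter $\tau$ qualifies. Let $V_p$ contain each node independently with probability $p$, and define
$$F_p(G)=\mathbb Ef(G[V_p]),\qquad\Phi(G)=\int_0^1\frac{F_p(G)}{p^2}\,dp,\qquad\psi(v)=\Phi(G)-\Phi(G-v).$$
The integral is finite because $F_p(G)$ is a polynomial divisible by $p^2$.

Put $\partial_v(p)=\mathbb E\big[f(G[V_p\cup\{v\}])-f(G[V_p\setminus\{v\}])\big]$. Then $F_p(G)-F_p(G-v)=p\,\partial_v(p)$. By (5), $0\le\partial_v(p)\le1-(1-p)^\Delta$. Therefore
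$$0\le\psi(v)=\int_0^1\frac{\partial_v(p)}p\,dp\le\int_0^1\frac{1-(1-p)^\Delta}p\,dp=H_\Delta .$$
Differentiating the product measure gives $\frac d{dp}F_p(G)=\sum_v\partial_v(p)$, which is the Margulis–Russo formula. Integrating by parts,
$$\sum_v\psi(v)=\Big[\frac{F_p(G)}p\Big]_0^1+\Phi(G)=f(G)+\Phi(G).\tag{6}$$

Use $\psi/H_\Delta$ as the test function on $G_t$. Since $\psi(t)=\Phi(G_t)-\Phi(G_{t-1})$, identity (6) gives
$$\frac{H_\Delta\,\eta_t}{t-1}\ \ge\ \frac{\mathbb Ef(G_t)}{t(t-1)}-\frac{\mathbb E\Phi(G_t)}t+\frac{\mathbb E\Phi(G_{t-1})}{t-1}.$$
Sum over $2\le t\le T$. The last two terms telescope, and $0\le\Phi(G_T)/T\le H_\Delta$ by (6). Dividing by $\log T$ and letting $T\to\infty$ gives
$$H_\Delta\limsup_t\eta_t\ \ge\ \liminf_t\mathbb Ef(G_t)/t.\tag{7}$$
Take $f=\tau$.

**Construction.** Let $\eta=\rho/H_\Delta$. Set
$$q_1=1-\rho,\qquad q_j=\frac\eta{j-1}\quad(2\le j\le\Delta+1),\qquad q_j=0\quad(j>\Delta+1).$$
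These sum to 1, and $q_1>q_2$ by the assumption on $\rho$. Take $M_j(x)=q_jx$ and $L=1$. Let $K$ be constant in $x$, with law $p_j=j(q_j-q_{j+1})$. All degrees are at most $\Delta$. Moreover $a_j=q_j/(q_j-q_{j+1})$, $b_j=j$ and $c_j=0$, so $P_b=P_u$.

By the strong law of large numbers, there are $(q_j-q_{j+1}+o(1))x$ cliques of size $j$ at clock $x$. Hence $t/X_t\to1$. A union of $r$ cliques has $\tau=t-r$, so $\tau(G_t)/t\to1-q_1=\rho$.

The mass of size $j$ tends to $q_j$ under $P_a$ and to $p_j$ under $P_u$, and both laws are uniform within each size. Direct calculation gives
$$p_1=q_1-\eta,\qquad p_j=q_j\quad(2\le j\le\Delta),\qquad p_{\Delta+1}=q_{\Delta+1}+\eta.$$
Thus $\mathrm{TV}(P_a,P_u)\to\eta$ almost surely. The hypotheses of Lemma 2 eventually hold with a fixed $C$. Dominated convergence bounds both $\limsup_t\eta_t$ and $\limsup_t\varepsilon_t$ by $\eta$. $\blacksquare$

### Proof of Theorem 3

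**Lower bound.** Suppose $\eta_t\le\beta/\log t$ for large $t$. Apply (1) with $T=\lceil m^\lambda\rceil$, where $\lambda>1/(2-\gamma)$. The last term tends to zero, and the sum is at most $\beta\log\lambda+o(1)$. Letting $\lambda$ decrease to $1/(2-\gamma)$ gives $\rho\le\beta L$.

**Construction.** Let $\theta=\gamma-1$, so that $L=-\log(1-\theta)$. For $j\ge2$ write $i=j-1$ and $z=i/x^\theta$. Take
$$M_j(x)=\frac{x\,e^{-z}}{i\log(e+x/i)},\qquad M_1=2M_2,\qquad K(x)=1+\lfloor\max(1,x)^V\rfloor,$$
where $V$ has density $1/(L(1-v))$ on $[0,\theta]$. The function $y/\log(e+y)$ is increasing, so the $M_j$ meet the requirements of §5. Put
$$J=1+3x^\theta\log x,\qquad\varphi(j)=\frac{j^2}{j+x^\theta},\qquad\omega_j=\frac1{j\log x}+\frac1{\log^2x}.$$

**Step 1: the weights.** All estimates are uniform over $2\le j\le J$ as $x\to\infty$. In this range $\ell:=\log(x/i)$ has order $\log x$. We have
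$$\frac{M_{j+1}}{M_j}=\frac ij\cdot\frac{\log(e+x/i)}{\log(e+x/j)}\cdot e^{-x^{-\theta}},$$
and the middle factor is $1+(1/\ell+O(\omega_j))/i$. This and direct differentiation give
$$\frac{j\mu_j}{M_j}=1-\frac1\ell+z+O(\omega_j),\qquad\frac{xM_j'}{M_j}=1-\frac1\ell+\theta z+O(\omega_j).$$
Take the ratio and use $z/(1+z)=\varphi(j)/j+O(x^{-\theta})$. Together with $\mu_1=M_2$, this yields
$$a_j=j-(1-\theta+o(1))\,\varphi(j)+O(j\omega_j),\qquad a_1=2+o(1).\tag{8}$$

For $2\le j\le x^\theta$,
$$p_j=\frac1L\int_i^j\frac{du}{u\log(x/u)}=\frac{1+O(1/j)}{L\,i\,\ell}.$$
Hence $b_j=j\,(1+O(z+1/j+1/\log x))$ in this range.

For $j>x^\theta$ we have $\varphi(j)\ge j/2$. Here $p_j$ vanishes unless $i<x^\theta$, in which case it is at most the same integral. So $0\le b_j=O(j)$.

Finally, $g_j=O(1/(x\log x))$, and $g_j$ vanishes for $i>x^\theta$. For $i\le x^\theta$, the mean $\mu_j$ has order $x/(j^2\log x)$. Since $b_1=c_1=0$, for all $j\le J$ we obtain
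$$|b_j-j|=O\big(1+j/\log x+\varphi(j)\big),\qquad c_j=O(j^2).\tag{9}$$

**Step 2: the clique sizes.** Let $\Pi(y)$ count the Poisson points in $(0,y]$. By Chernoff bounds, with probability $1-O(1/t)$,
$$\Pi(1/t)=0\quad\text{and}\quad|\Pi(y)-y|\le y^{2/3}\ \text{ for all }y\ge t^{(1-\theta)/2}.$$
We work on this event, uniformly over $x\in[t/(2L),2t/L]$. For large $t$ no clique has size above $J$, since $M_j(x)<1/t$ for $j>J$.

Exactly $\Pi(M_j)$ Poisson cliques have size at least $j$. So for any $F$ with $F(0)=0$ and increments in $[0,1]$,
$$\sum_{\text{cliques}}F(h)=(1+o(1))\sum_{j\le J}M_j\,\big(F(j)-F(j-1)\big)+O\big(Jt^{(1-\theta)/2}\big).$$
The error term includes the calibration cliques and is $o(t/\log t)$. We apply this as follows.

- *Nodes.* Take $F(j)=j$. Replacing $e^{-z}$ by $\mathbf 1[z\le1]$ changes $\sum_jM_j$ by $O(x/\log x)$. The number of nodes is therefore asymptotic to $x\int_1^{x^\theta}\frac{du}{u\log(x/u)}=Lx$. Hence $X_t$ lies in our range, and $t\sim LX_t$.
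- *Cliques.* Take $F(j)=\mathbf 1[j\ge1]$ and $F(j)=\mathbf 1[j\ge2]$. There are $r\sim2x/\log x$ cliques, of which $(1+o(1))x/\log x$ are singletons.
- *Large cliques.* Take $F=\varphi$, whose increments are $z(z+2)/(1+z)^2+O(x^{-\theta})$. A Riemann sum with mesh $x^{-\theta}$ and dominated convergence give
$$\sum_{\text{cliques}}\varphi(h)\sim\frac x{(1-\theta)\log x}\int_0^\infty\frac{(z+2)e^{-z}}{(1+z)^2}\,dz=\frac x{(1-\theta)\log x}.$$
The integrand is the derivative of $-e^{-z}/(1+z)$.

**Step 3: the gaps.** Set $x=X_t$. Let $\Sigma_+$ and $\Sigma_-$ be the sums over cliques of the positive and negative parts of $a_h-h$. Then
$$\mathrm{TV}(P_a,P_u)\le1-\frac{\sum\min(a_h,h)}{\max(\sum a_h,\sum h)}\le\frac{\max(\Sigma_+,\Sigma_-)}t.$$
The errors in (8) sum to $O(r/\log x+t/\log^2x)=O(t/\log^2t)$. Beyond these errors, the singletons contribute $(1+o(1))x/\log x$ to $\Sigma_+$, and the $\varphi$ terms contribute $(1+o(1))x/\log x$ to $\Sigma_-$. Therefore
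$$\mathrm{TV}(P_a,P_u)\le\frac{1+o(1)}{L\log t}.$$
In the same way, (9) gives $\mathrm{TV}(P_b,P_u)=O(1/\log t)$.

These estimates also verify the hypotheses of Lemma 2, with $\zeta=O(J/t)=o(1/\log t)$. The exceptional event adds $O(1/t)$ to each gap. Thus $\eta_t\le(1+o(1))/(L\log t)$ and $\varepsilon_t=O(1/\log t)$.

Finally, on the good event $\tau(G_t)=t-r=t-o(t)$, so $\rho=1$. On that event $e(G_t)\le tJ$, and otherwise $e(G_t)\le t^2$. Hence $\mathbb E\,e(G_t)=O(t^\gamma\log t)$. $\blacksquare$

### Proof of Proposition 1

Give the edges i.i.d. uniform ranks, and build a matching greedily in increasing order of rank. Let $f(G)$ be its expected size. The matching is maximal, so $f\ge\tau/2$.

To check (5), run the algorithm on $G$ and $G-v$ together, treating $v$ as already matched in the second run. After each edge, the two sets of matched nodes differ in exactly one node. So deleting $v$ lowers the size of the matching by 0 or 1, and by 0 if $v$ is isolated. The proof of (7) therefore gives a test function $\psi/H_\Delta$ that achieves $\rho/(2H_\Delta)$.

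We localize $\psi$ with the argument of Nguyen & Onak (2008). A *chain* is a sequence of consecutively adjacent edges with decreasing ranks. Whether an edge is matched is determined by the edges reachable from it by chains.

With probability at least $1-\pi_\ell$, where $\pi_\ell=(2\Delta)^{2\ell}/\ell!$, no chain of $\ell$ edges starts at an edge with an endpoint within distance $\ell$ of $v$. In that case, in any subgraph, deleting $v$ affects only edges with such an endpoint. Their status is determined within distance $2\ell$ of $v$.

Hence computing $\partial_v(p)$ inside the $2\ell$-hop neighborhood changes it by at most $\min(\pi_\ell,\Delta p)$. This changes $\psi(v)$ by at most $\int_0^1\min(\pi_\ell,\Delta p)\,dp/p$, which tends to zero as $\ell\to\infty$. Take $R=2\ell$ with $\ell$ large. $\blacksquare$

### Proof of Proposition 2

Let $\psi$ attain $\eta_t$, so that $\mathbb E[\psi(U)-\psi(t)]\ge\eta_t-n/t$. Take $S_v=\xi_v+\delta\psi(v)$ with $\delta=\bar\alpha/2$.

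Given the sequence and the calibration noise, a test node $v$ is missed with probability $q-\delta\psi(v)$, clipped to $[0,1]$. There is no clipping when $q\in[\delta,1]$. Otherwise clipping changes the difference between two nodes by at most $\delta$. It remains to bound $\Pr[q\notin[\delta,1]]$.

Let $w=\sum_iw_i$.

- If $q<\delta$, then $\sum_iw_i\mathbf 1[\xi_i<\delta]\ge\alpha w$.
- If $q>1$, then $\sum_iw_i\mathbf 1[\xi_i\le1-\delta]<\alpha(w+1)$.

Each event is a deviation of at least $\bar\alpha w/4$ from the mean. Since $\sum_iw_i^2\le w$, Hoeffding's inequality bounds each probability by $e^{-\bar\alpha^2W/8}$. $\blacksquare$

## B Related Works

**CP for graphs.** Validity is known for transductive node classification (Zargarbashi et al., 2023; Huang et al., 2023), for invariant selections from exchangeable arrays (Lunde, 2023), and for unfolded dynamic graphs (Davis et al., 2025). The closest work is Zargarbashi & Bojchevski (2024), who introduced NodeEx CP and its guarantee across prediction times. These papers give sufficient conditions for validity, whereas we derive necessary ones. Xu et al. (2026) obtain long-run coverage on arbitrary evolving graphs by observing each label after its prediction. Our setting has no such feedback.

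**CP without exchangeability.** Barber et al. (2023) bound the coverage gap from above by total variation distances between swapped samples. Prinster et al. (2024) describe weights that give validity under a general joint distribution. Such weights may depend on the test point, so they fall outside Proposition 2, where all test nodes share one threshold.

**Exchangeability and sparsity.** The correspondence between graphons and laws consistent under uniform node deletion is classical (Lovász & Szegedy, 2006; Diaconis & Janson, 2008; see also Grübel, 2014). It is the case $\eta_t\equiv0$ of Theorem 1. Our metric is a version of the node distance used in differential privacy (Kasiviswanathan et al., 2013). Cai et al. (2016) and Caron & Fox (2017) obtain sparsity by changing the symmetry. Kartun-Giles et al. (2018) keep node-by-node growth and compare one sparse model with an exchangeable ensemble through entropy. Theorems 2 and 3 optimize over all sparse sequences, in the distance that controls coverage.
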